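# Exact Stability Exponents and Descent Rates for Interpolation with a Bounded $k$th Derivative

Claude

*Autonomous unpublished manuscript*

Let $C$ consist of the functions in $L_2$ of modulus at most one, let $A$ record inner products with $m$ consecutive B-splines of order $k\ge2$ with simple knots, and put $K(b):=C\cap A^{-1}(b)$. The dual description of best approximations from $K(b)$ uses an extremal subset $C_b$ of $C$ which changes abruptly with $b$. We determine how this affects the solution. To each $b\in A(C)$ we attach an integer $q(b)$, and show that $1/q(b)$ is the *exact* Hölder exponent of $K$ at $b$ in $L_1$. If $b$ is a boundary point of $A(C)$ and $C_b$ is reached in $d$ steps of facial reduction, then $q(b)$ is $k^{d-1}$, $2k^{d-1}$, or $k^d$. For bounded $x$, the best approximation to $x$ has Hölder exponent $1/(2q(b))$ at $b$ in $L_2$, and dual steepest descent has error $O(n^{-1/(4q(b)-2)})$. At every boundary point, both estimates are exact for suitable continuous $x$. For any simple knots the largest value of $q$ is $k^m$, and the exponent $1/(2k^m)$ holds uniformly in $b$ and $x$.

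## 1. INTRODUCTION

Fix integers $k\ge2$, $m\ge1$ and knots $t_1<\dots<t_{m+k}$. Let $T:=[t_1,t_{m+k}]$, and let $B_i$ be the B-spline of order $k$ with knots $t_i,\dots,t_{i+k}$. In $X:=L_2(T)$, set

$$C:=\{z\in X\mid |z|\le1\text{ a.e.}\},\qquad Az:=(\langle z,B_i\rangle)_{i=1}^m,\qquad K(b):=C\cap A^{-1}(b).$$

By Peano's formula for divided differences, interpolating given values at the knots by a function $f$ with $|f^{(k)}|\le1$ amounts to choosing $f^{(k)}$ in some $K(b)$. Any other pair of constant bounds reduces to this one by an affine change.

Deutsch, Li, and Ward [8] showed that the best approximation $P_{K(b)}(x)$ always has the form $P_{C_b}(x+A^*y)$, where $C_b$ is the smallest closed convex extremal subset of $C$ containing $K(b)$. They also gave a descent method for finding $y$, which converges linearly for polyhedral constraint sets. Their worked example is the case $k=m=2$ above. There $C$ is not polyhedral, and $C_b$ collapses from all of $C$ to a single point as $b$ moves.

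We ask what this collapse costs. *How stable is $P_{K(b)}(x)$ under changes of $b$, and how fast is the descent method if it is run on $C$, without first finding $C_b$?* Both questions are answered by one integer $q=q(b)$, the *order* of $b$ (Definition 3.2).

1. The sets $K(b')$ approach $K(b)$ in $L_1$ with Hölder exponent exactly $1/q$ (Theorem 4.5).

2. The order is $1$ in the interior of $A(C)$. On the boundary, the number $d$ of facial reduction steps determines it to within three values: $q\in\{k^{d-1},2k^{d-1},k^d\}$ (Corollary 3.4).

3. For all $x\in X$ and $b,b'\in A(C)$ we have $\|P_{K(b)}(x)-P_{K(b')}(x)\|\le c|b-b'|^{1/(2k^m)}$. This exponent is best possible, even for $x=0$ (Theorem 4.1 and Example 6.5).

4. For bounded $x$, the error of the descent method is $O(n^{-1/(4q-2)})$. At every boundary point of $A(C)$ this is the exact order for suitable continuous $x$ (Theorem 6.3). In the example of [8], with $x=0$ and $b=(5,0)$, it is $n^{-1/14}$.

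Earlier work comes close in three directions. Qualitative stability follows from Samet's theorem that vector measures are open maps [14] (see also [1] on continuous sections), but no modulus is given there. Rates for dual methods on nonpolyhedral sets have been obtained under interiority conditions; see [9] for convex interpolation and [18] for cone reducible sets in $\mathbb R^n$. Finally, Sturm [17] proved an error bound with exponent $2^{-d}$ for linear matrix inequalities that need $d$ steps of the facial reduction of Borwein and Wolkowicz [4], and showed it sharp by an example. His method has been extended to other finite-dimensional cones [12] and applied to projection algorithms [10]. A partial converse, for certain central paths, is given in [16].

Our local upper bound follows Sturm's plan of one Hölder loss per reduction. The main new point is a matching lower bound at *every* boundary point. It rests on the fact that, for splines, no loss before the last one can be avoided (Theorem 3.3). The uniform estimate in item 3 needs a separate argument.

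Section 2 contains two lemmas on polynomials and splines. The order is introduced in Section 3, and the stability theorems are proved in Section 4. Section 5 computes the order in examples, and Section 6 treats the descent method.

We write $\|\cdot\|$ for the norm of $X$ and $|\cdot|$ for the Euclidean norm. A *cell* is an interval $[t_i,t_{i+1}]$. The splines in $S:=\mathscr R(A^*)=\operatorname{span}\{B_i\}$ are extended by zero to $\mathbb R$. For a union $E$ of cells, put $Y_E:=\{A(h\chi_E)\mid h\in X\}$, so that
$$Y_E^\perp=\{y\mid A^*y=0\text{ on }E\}.$$
The letter $c$ denotes positive constants which may change from line to line. They never depend on the variables $b'$, $\delta$, $\rho$, $n$ below. The map $P_C$ is pointwise truncation to $[-1,1]$. We use freely the variational inequality characterizing best approximations from a convex set, and the following result.

THEOREM 1.1 [8, Theorem 4.5 and Proposition 4.6]. *Let $b\in A(C)$. For each $x\in X$ there is a $y$ with $P_{K(b)}(x)=P_{C_b}(x+A^*y)$. A closed convex extremal subset $E\supset K(b)$ of $C$ equals $C_b$ if and only if $b\in\operatorname{ri}A(E)$.*

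## 2. POLYNOMIALS AND SPLINES

The first lemma is of a kind familiar in bang-bang control (cf. [13]).

LEMMA 2.1. *Let $I$ be a cell, $p$ a polynomial of degree less than $k$, and $|g|\le2$ on $I$. Then, with $c$ independent of $p$ and $g$,*
$$\|p\|_{L_\infty(I)}\Big(\int_I|g|\Big)^k\le c\int_I|pg|.$$

*Proof.* Let $\|p\|_{L_\infty(I)}=1$. By the Remez inequality [5], the subset of $I$ where $|p|<s$ has measure at most $cs^{1/(k-1)}$. Hence $\int_I|g|\le cs^{1/(k-1)}+s^{-1}\int_I|pg|$. Now minimize over $s>0$. ∎

Let $W$ be the space of functions on $\mathbb R$ whose $(k-2)$nd derivative is Lipschitz. Then $S\subset W$. We need three standard facts [15].

(B1) The B-splines that do not vanish identically on a given cell are linearly independent there.

(B2) Let $\zeta_1\le\dots\le\zeta_N$, with no point repeated more than $k-1$ times. If $j_1<\dots<j_N$ and $t_{j_i}<\zeta_i<t_{j_i+k}$ for all $i$, then Hermite interpolation at the $\zeta_i$ from $\operatorname{span}\{B_{j_i}\}$ is uniquely solvable (see [3]).

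(B3) If $f\in W$ vanishes on one side of $\tau$, then $f(t)=O(|t-\tau|^{k-1})$. The estimate is uniform on bounded subsets of $S$.

The next lemma converts a smooth function into a spline while controlling its sign. Its counting step is related to Goodman's bounds on the zeros of splines [11].

LEMMA 2.2. *Let $w\in S$, and let $f\in W$ vanish off the support of $w$. Then there is a bounded function $\theta\ge1$ such that $f+\theta w\in S$.*

*Proof.* By (B1), a component of the support of $w$ has the form $[t_p,t_{\ell+k}]$, and on it $w=\sum_{j=p}^\ell\gamma_jB_j$ with $\gamma_p\gamma_\ell\ne0$. List the zeros of $w$ in the interior of this component as $\zeta_1\le\dots\le\zeta_N$. A zero is listed $\mu$ times, where $\mu\le k-1$ is maximal such that $w,\dots,w^{(\mu-1)}$ vanish there.

Put $j_0:=p-1$, and let $j_i$ be the least $j>j_{i-1}$ with $t_{j+k}>\zeta_i$. We claim that, for all $i$,
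$$j_i\le\ell\qquad\text{and}\qquad t_{j_i}<\zeta_i.\tag{2.2.1}$$
Call an index $a$ *initial* if $a=1$ or $j_a>j_{a-1}+1$. For such an index,
$$j_a=p\qquad\text{or}\qquad t_{j_a+k-1}\le\zeta_a.\tag{2.2.2}$$
So (2.2.1) holds at initial indices.

Suppose that (2.2.1) first fails at $i$, and let $a<i$ be the last initial index before $i$. Then $j_a,\dots,j_i$ are consecutive, and either $j_i=\ell+1$ or $\zeta_i\le t_{j_i}$. Thus each $B_j$ with $p\le j<j_a$ or $j_i\le j\le\ell$ vanishes on $[\zeta_a,\zeta_i]$, together with its first $k-2$ derivatives. Applying (B2) to $\zeta_a,\dots,\zeta_{i-1}$ gives $\gamma_j=0$ for $j_a\le j<j_i$. Hence $w=0$ on $[\zeta_a,\zeta_i]$, which forces $\zeta_a=\zeta_i$ and $i-a\le k-2$.

On the other hand, $\gamma_p\gamma_\ell\ne0$ now excludes both $j_a=p$ and $j_i=\ell+1$. Therefore $t_{j_a+k-1}\le\zeta_a=\zeta_i\le t_{j_i}$, so that $i-a=j_i-j_a\ge k-1$. This contradiction proves (2.2.1).

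By (B2), some spline supported in the component interpolates $f$ at $\zeta_1,\dots,\zeta_N$. Let $s$ be the sum of these splines over all components. Near a zero $\zeta$ listed $\mu$ times, we have $s-f=O(|t-\zeta|^\mu)$ and $|w|\ge c|t-\zeta|^\mu$. By (B3), the same holds on the support of $w$ near the ends of a component, with $\mu=k-1$. Hence $|s-f|\le M|w|$ on $\mathbb R$ for some $M$. Then $s+(M+1)w=f+\theta w$ with $1\le\theta\le2M+1$. ∎

## 3. THE ORDER OF A DATA VECTOR

Fix $b\in A(C)$ and $z_0\in K:=K(b)$. Starting from $T_0:=T$, define
$$N_j:=\{u\in S\mid z_0u=|u|\text{ a.e. on }T_j\},\qquad C_j:=\{z\in C\mid z=z_0\text{ a.e. off }T_j\},$$
and let $T_{j+1}$ be the union of those cells of $T_j$ on which every member of $N_j$ vanishes identically. Let $d$ be the least $j$ with $T_{j+1}=T_j$.

For $1\le j\le d$, let $\Omega_j$ be the union of the cells of $T_{j-1}$ that are not in $T_j$, and put $\Gamma_j:=\Omega_j\cap T_j$. Each $\tau\in\Gamma_j$ is a knot with a cell of $\Omega_j$ on one side and a cell of $T_j$ on the other. Write $Y_j:=Y_{T_j}$, and let $\Pi_j$ be the orthogonal projection onto $Y_j$.

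This is facial reduction [4], with the largest possible reduction at each step. A similar peeling of supports occurs in Favard's interpolation procedure [2].

LEMMA 3.1. (1) *The sets $T_j$, $N_j$, $C_j$ do not depend on the choice of $z_0\in K$, and $d\le m$.*

(2) *For $1\le j\le d$, there is a $u_j\in N_{j-1}$ which vanishes identically on $T_j$ and on no other cell.*

(3) *$A(C_d)$ is a neighborhood of $b$ in $b+Y_d$, and $C_d=C_b$. Moreover, $d=0$ if and only if $b\in\operatorname{int}A(C)$.*

*Proof.* Suppose that $K\subset C_j$. A spline $u$ lies in $N_j$ exactly when $z_0$ maximizes $\langle u,\cdot\rangle$ over $C_j$. Since $\langle u,\cdot\rangle$ is constant on $K$, this condition does not depend on $z_0$. The set $C_{j+1}$ consists of the common maximizers, so it is a closed convex extremal subset of $C_j$ containing $K$. Each step lowers the dimension of $S|_{T_j}$. This proves (1).

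For (2), put $u_0:=0$. For each cell of $\Omega_j$ choose a member of $N_{j-1}$ that is not identically zero there, and let $v$ be their sum. No cancellation occurs on $\Omega_j$. Then $u_j:=v+\lambda u_{j-1}$ works for all but finitely many $\lambda$.

If the first assertion of (3) failed, separation would give a nonzero $y\in Y_d$ with $A^*y\in N_d$. This is impossible, because members of $N_d$ vanish on $T_d$. Theorem 1.1 now gives $C_d=C_b$. Finally, $d=0$ means that $N_0=\{0\}$, that is, no hyperplane supports $A(C)$ at $b$. ∎

By (2), off $T_d$ all members of $K$ coincide with one step function taking the values $\pm1$. A point of $(t_1,t_{m+k})\setminus T_d$ at which this function changes sign will be called a *switch*. For $\tau\in\Gamma_j$, let $\sigma(\tau)$ be its limit at $\tau$ from within $\Omega_j$.

DEFINITION 3.2. For $1\le j\le d$, give the weight $k^j$ to each point of $\Gamma_j$ and to each endpoint of $T$ lying in $\Omega_j$. Give the weight $2k^{j-1}$ to each switch in the interior of $\Omega_j$. The **order** $q(b)$ is the largest weight, and the points of that weight are called **critical**. If $d=0$, we set $q(b):=1$.

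The next theorem says that a further reduction can only be caused by a sign conflict at a point of $\Gamma_j$.

THEOREM 3.3. *Let $1\le j\le d$ and $v\in N_j$. If $\sigma(\tau)v(\tau)\ge0$ for every $\tau\in\Gamma_j$, then $v=0$ on $T_j$.*

*Proof.* We first modify $v$ so that, for every $\tau\in\Gamma_j$,
$$z_0(t)v(t)\ge-c|t-\tau|^{k-1}\qquad\text{for }t\in\Omega_j\text{ near }\tau.\tag{3.3.1}$$
Suppose that (3.3.1) fails at $\tau$. Then $v(t)\sim\gamma(t-\tau)^\mu$ on both sides of $\tau$, with $\gamma\ne0$ and $\mu\le k-2$. Near $\tau$, we have $z_0=-\operatorname{sgn}v$ on the side in $\Omega_j$, and $z_0=\operatorname{sgn}v$ on the side in $T_j$. By hypothesis, $\mu\ge1$.

If $\mu$ is odd, then $z_0$ is constant near $\tau$, and we put $f_\tau:=z_0$. If $\mu$ is even, then $z_0$ changes sign at $\tau$, and we put $f_\tau:=z_0|t-\tau|$. In both cases $f_\tau$ agrees near $\tau$ with a polynomial that vanishes at $\tau$ to order less than $\mu$.

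Multiply each $f_\tau$ by a nonnegative smooth cutoff which equals $1$ near $\tau$ and has small support, and let $f$ be the sum. Then $z_0f=|f|$, and $f$ vanishes off the support of $v$. Lemma 2.2 gives a spline $v_1=f+\theta v$. It belongs to $N_j$, satisfies $|v_1|\ge|v|$ on $T_j$, and satisfies (3.3.1) at every point of $\Gamma_j$. So we may assume that $v$ itself satisfies (3.3.1).

On $\Omega_j$ we have $|u_j|\ge c|t-\tau|^{k-1}$ near each $\tau\in\Gamma_j$. Hence there are a number $M$ and an open set $V\supset\Gamma_j$ such that $z_0v\ge-M|u_j|$ on $\Omega_j\cap V$. The compact sets $\Omega_j\setminus V$ and $T_j$ are disjoint. Choose a smooth $\psi$ with $0\le\psi\le1$, equal to $1$ on the first set and to $0$ on the second.

The function $-\psi v$ vanishes off the support of $u_j$. By Lemma 2.2, $-\psi v+\theta u_j\in S$ for some $\theta\ge1$, and so
$$w:=(1-\psi)v+(\theta+M)u_j\in S.$$
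Now $w=v$ on $T_j$ and $z_0w\ge0$ on $\Omega_j$. Thus $w\in N_{j-1}$. By the definition of $T_j$, $w$ vanishes there, and hence so does $v$. ∎

COROLLARY 3.4. *For $1\le j<d$, the set $\Gamma_j$ contains a switch. If $d\ge1$, then $q(b)=\nu k^{d-1}$, where:*

(1) *$\nu=k$ if $\Omega_d$ meets $T_d$ or contains an endpoint of $T$;*

(2) *$\nu=2$ if* (1) *does not apply and there is a switch in the interior of $\Omega_d$;*

(3) *$\nu=1$ otherwise.*

*In each case some critical point is a switch, an endpoint of $T$, or a point of $T_d$.*

*Proof.* The spline $u_{j+1}\in N_j$ does not vanish identically on $T_j$. By Theorem 3.3, $\sigma(\tau)u_{j+1}(\tau)<0$ for some $\tau\in\Gamma_j$. The cell of $T_j$ at $\tau$ then lies in $\Omega_{j+1}$, where $z_0=\operatorname{sgn}u_{j+1}$. So $\tau$ is a switch.

Weights assigned before step $d$ are at most $k^{d-1}$, which settles cases (1) and (2). Case (1) always applies when $d=1$. In case (3), therefore, $d\ge2$ and a switch in $\Gamma_{d-1}$ is critical. ∎

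In particular, $k\le q(b)\le k^m$ on the boundary of $A(C)$, and $q(b)=k$ there unless some switch lies at a knot.

## 4. MAIN RESULTS

We begin with the uniform estimate, which uses no property of B-splines except their degree. Its first step is the conformal decomposition argument of linear programming.

THEOREM 4.1. *Let $Az=(\langle z,\phi_i\rangle)_{i=1}^m$, where the $\phi_i$ are any functions which are polynomials of degree less than $k$ on each cell. There is a constant $c$, depending only on $A$, $k$, and the cells, such that*
$$\tfrac12\|P_{K(b)}(x)-P_{K(b')}(x)\|^2\le\|P_{K(b)}(x)-P_{K(b')}(x)\|_1\le c|b-b'|^{1/k^m}$$
*for all $x\in X$ and $b,b'\in A(C)$.*

*Proof.* Let $z:=P_{K(b)}(x)$, $z':=P_{K(b')}(x)$, and $g:=z'-z$. The first inequality holds because $|g|\le2$. For measurable $\theta$ we claim that
$$0\le\theta\le1\ \text{ and }\ A(\theta g)=0\quad\text{imply}\quad\theta g=0.\tag{4.1.1}$$
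Indeed, $z+\theta g\in K(b)$ and $z'-\theta g\in K(b')$. Adding the inequalities $\langle x-z,\theta g\rangle\le0$ and $\langle x-z',-\theta g\rangle\le0$ gives $\int\theta g^2\le0$.

We show by induction on $r$ that, for each union $E$ of cells with $\dim Y_E\le r$,
$$\|g\chi_E\|_1\le c\,\varepsilon_E^{1/k^r},\qquad\text{where }\varepsilon_E:=|A(g\chi_E)|.$$
The case $E=T$, $r=m$ is the theorem. If $Y_E=\{0\}$, then $g\chi_E=0$ by (4.1.1). So assume that $Y_E\ne\{0\}$ and $g\chi_E\ne0$.

The convex set $Z:=\{A(\theta g\chi_E)\mid0\le\theta\le1\}$ is not a neighborhood of $0$ in $Y_E$. For otherwise $A(\theta g\chi_E)=-\lambda A(g\chi_E)$ for some $\theta$ and some $\lambda>0$, and $(\theta+\lambda)\chi_E/(1+\lambda)$ would contradict (4.1.1). Hence there is a unit vector $y\in Y_E$ with $\langle y,Z\rangle\ge0$. For $u:=A^*y$, this means that $ug\ge0$ on $E$. Thus $\int_E|ug|\le\varepsilon_E$.

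Let $\eta>0$ be the minimum of $\|A^*y'\|_{L_\infty(F)}$ over all unions $F$ of cells and all unit vectors $y'\in Y_F$. Let $E'$ be the union of the cells $I\subset E$ with $\|u\|_{L_\infty(I)}<\eta$. Then $y\notin Y_{E'}$, so $\dim Y_{E'}\le r-1$. Lemma 2.1 gives $\|g\chi_{E\setminus E'}\|_1\le c\varepsilon_E^{1/k}$. Since $\varepsilon_E$ is bounded, it follows that $\varepsilon_{E'}\le c\varepsilon_E^{1/k}$. The induction hypothesis for $E'$ completes the proof. ∎

We now return to B-splines and to a fixed $b$, with $q:=q(b)$. Let $D(b,b')$ be the Hausdorff distance in $L_1$ between $K(b)$ and $K(b')$.

LEMMA 4.2. *For all $b'\in A(C)$, we have $D(b,b')\le c|b-b'|^{1/q}$.*

*Proof.* Take any $z_0\in K(b)$ and $z'\in K(b')$. Put $g:=z'-z_0$, $\varepsilon:=|b'-b|>0$, and $a_j:=\int_{T\setminus T_j}|g|$, so that $a_0=0$. On $\Omega_j$ we have $u_jg\le0$, and on $T_j$ we have $u_j=0$. Since $|\langle u_j,g\rangle|\le c\varepsilon$, we obtain
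$$\int_{\Omega_j}|u_jg|\le c(\varepsilon+a_{j-1}).$$
All these quantities are bounded, so Lemma 2.1 yields
$$a_j\le c(\varepsilon+a_{j-1})^{1/k}\qquad(1\le j\le d).\tag{4.2.1}$$

Suppose that $d\ge1$ and $\nu<k$. Then $\Omega_d$ lies in the open set $(t_1,t_{m+k})\setminus T_d$. Let $\pi(t)$ be the product of $|t-\xi|$ over the switches $\xi$ in the interior of $\Omega_d$; thus $\pi=1$ if $\nu=1$. On each component of $\Omega_d$, the function $z_0\pi$ is a polynomial. Extend it to a smooth function $f$ supported in that open set.

By Lemma 2.2 there is a spline $f+\theta u_d$. It vanishes on $T_d$, and $z_0(f+\theta u_d)\ge\pi$ on $\Omega_d$. Using it in place of $u_d$ gives $\int_{\Omega_d}\pi|g|\le c(\varepsilon+a_{d-1})$. As the zeros of $\pi$ are simple, the proof of Lemma 2.1 shows that (4.2.1) holds for $j=d$ with exponent $1/\nu$.

In all cases, then, $a_d\le c\varepsilon^{1/q}$. The vector $e:=A(g\chi_{T_d})\in Y_d$ therefore satisfies $|e|\le c\varepsilon^{1/q}$. By Lemma 3.1(3), for a fixed multiple $\lambda$ of $\varepsilon^{1/q}$, the set $A(C_d)$ contains the closed ball in $b+Y_d$ with center $b$ and radius $|e|/\lambda$. Since $C$ is bounded, we may assume that $\lambda\le1$. Choose $w,w'\in C_d$ with $Aw=b-(1-\lambda)e/\lambda$ and $Aw'=b+e/\lambda$. Then
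$$(1-\lambda)(z_0+g\chi_{T_d})+\lambda w\in K(b),\qquad(1-\lambda)z_0+\lambda w'+g\chi_{T\setminus T_d}\in K(b').$$
These points are within $a_d+c\lambda$ of $z'$ and $z_0$, respectively, in $L_1$. ∎

For the lower bound we reverse the reduction. The next lemma shows that an error of size $\rho$ at level $j$ can be cancelled at the price of an error of size $\rho^k$ at level $j-1$.

LEMMA 4.3. *Let $1\le j\le d$. If $\rho>0$ is small, $e\in Y_j$, and $|e|\le\rho$, then there is an $h\in C_{j-1}-z_0$ such that*
$$\|h\|_1\le c\rho,\qquad\Pi_jAh=e,\qquad|Ah-e|\le c\rho^k.$$

*Proof.* We may assume that $Y_j\ne\{0\}$. Let $H_\rho$ consist of the functions $\rho h_1+h_2$, where $h_1\in C_j-z_0$, and $h_2\in C_{j-1}-z_0$ is supported in $\{t\in\Omega_j\mid\operatorname{dist}(t,\Gamma_j)\le\rho\}$. This is a weakly compact convex subset of $C_{j-1}-z_0$, and $\|h\|_1\le c\rho$ on it.

Let $y\in Y_j$ be a unit vector and $v:=A^*y$. Since $v$ is Lipschitz, uniformly in $y$,
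$$\max_{h\in H_\rho}\langle y,Ah\rangle\ge\rho\bigg[\int_{T_j}(|v|-z_0v)+\sum_{\tau\in\Gamma_j}\big(|v(\tau)|-\sigma(\tau)v(\tau)\big)\bigg]-c\rho^2.$$
The bracket is continuous in $y$, and each of its terms is nonnegative. If it vanished, Theorem 3.3 would give $v=0$ on $T_j$, that is, $y\perp Y_j$. So the bracket is at least some $2\eta>0$. For small $\rho$, it follows that $\Pi_jA(H_\rho)$ contains the ball of radius $\eta\rho$ in $Y_j$.

If instead $y$ is a unit vector in $Y_j^\perp$, then $A^*y$ vanishes on $T_j$. By (B3), $|\langle y,Ah\rangle|\le c\rho^k$ for $h\in H_\rho$. It remains to replace $\rho$ by $\rho/\eta$. ∎

LEMMA 4.4. *Let $d\ge1$, let $\tau$ be a critical point, and put $U_\delta:=(\tau-\delta,\tau+\delta)\cap(T\setminus T_d)$. For each small $\delta>0$ there is a $g\in C-z_0$ such that*
$$\|g\|_1\le c\delta,\qquad|Ag|\le c\delta^q,\qquad|z_0+g|\le1-2^{-d}\ \text{ on }U_\delta.$$

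*Proof.* Let $\tau$ receive its weight at step $j$, and put $g^*:=-z_0\chi_{U_\delta}\in C_{j-1}-z_0$. We first define $g_j$, distinguishing three cases.

- If $\tau$ is an endpoint of $T$, take $g_j:=g^*$. Then $|Ag_j|\le c\delta^k$ by (B3).
- If $\tau$ is a switch in the interior of $\Omega_j$, take $g_j:=g^*$. It has mean zero and the $B_i$ are Lipschitz, so $|Ag_j|\le c\delta^2$.
- If $\tau\in\Gamma_j$, then $|Ag^*-\Pi_jAg^*|\le c\delta^k$ by (B3). Apply Lemma 4.3 with $e=-\Pi_jAg^*$, and take $g_j:=(g^*+h)/2$. Then $|Ag_j|\le c\delta^k$.

In each case $g_j\in C_{j-1}-z_0$, $\|g_j\|_1\le c\delta$, and $|Ag_j|\le c\delta^{q/k^{j-1}}$.

For $i=j-1,\dots,1$, apply Lemma 4.3 at level $i$ with $e=-Ag_{i+1}\in Y_i$, and put $g_i:=(g_{i+1}+h)/2$. Then
$$g_i\in C_{i-1}-z_0,\qquad\|g_i\|_1\le c\delta,\qquad\Pi_iAg_i=0,\qquad|Ag_i|\le c|Ag_{i+1}|^k.$$
Take $g:=g_1$. The function $z_0+g$ is a convex combination of members of $C$, in which $z_0+g^*$ has weight at least $2^{-d}$. Since $z_0+g^*=0$ on $U_\delta$, the last assertion follows. ∎

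THEOREM 4.5. *Let $b\in A(C)$ and $q=q(b)$. Then*
$$0<\limsup_{b'\to b,\ b'\in A(C)}\frac{D(b,b')}{|b-b'|^{1/q}}<\infty.\tag{4.5.1}$$
*Moreover, for each $x\in L_\infty(T)$,*
$$\|P_{K(b)}(x)-P_{K(b')}(x)\|\le c|b-b'|^{1/(2q)}\qquad\text{for all }b'\in A(C).\tag{4.5.2}$$

*Proof.* The upper bound in (4.5.1) is Lemma 4.2. If $d=0$, the lower bound is clear from $|b-b'|\le cD(b,b')$. Otherwise, take $g$ from Lemma 4.4 and put $b':=b+Ag$. Every member of $K(b)$ has modulus $1$ on $U_\delta$. Hence $D(b,b')\ge2^{-d}\delta$, while $|b-b'|\le c\delta^q$.

Let $z$ and $z'$ be the two best approximations in (4.5.2). For all $w\in K(b)$ and $w'\in K(b')$,
$$\|z-z'\|^2=\langle x-z,z'-z\rangle+\langle x-z',z-z'\rangle\le\langle x-z,z'-w\rangle+\langle x-z',z-w'\rangle.$$
Therefore $\|z-z'\|^2\le2(1+\|x\|_\infty)D(b,b')$. ∎

The sharpness of (4.5.2) at boundary points will be proved in Corollary 6.4.

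## 5. COMPUTING THE ORDER

EXAMPLE 5.1. Let $1\le j\le m$. Let $z_0$ take the values $\pm1$ and change sign exactly at $t_2,\dots,t_j$, and put $b:=Az_0$.

A member of $N_0$ vanishes at $t_2,\dots,t_j$, so its coefficients of $B_1,\dots,B_{j-1}$ vanish in turn. Also, one of $\pm(B_j+\dots+B_m)$ lies in $N_0$. Hence $\Omega_1=[t_j,t_{m+k}]$. Each later step removes just the last remaining cell, for the same reason. Thus $d=j$, $T_d=\emptyset$, the point $t_1$ is critical, and $q(b)=k^j$. In particular, *the value $k^m$ occurs for every sequence of simple knots.*

*Remark.* Take $j=m\ge2$. The function $g$ of Lemma 4.4 has $\Pi_1Ag=0$, so $b':=b+Ag$ differs from $b$ only in its *last* entry, and by $O(\delta^{k^m})$. For $z':=P_{K(b')}(0)$ we have
$$2\|z'-z_0\|_1\ge\|z_0\|^2-\|z'\|^2\ge\|z_0\|^2-\|z_0+g\|^2\ge c\delta.$$
By (4.2.1), only $O(\delta^k)$ of this difference lies outside the *first* cell. So a change of size $\varepsilon$ at one end can move the smoothest interpolant by order $\varepsilon^{1/k^m}$ at the other. Without the bounds, the influence of a datum decays exponentially with distance (cf. [7]).

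EXAMPLE 5.2. Cases (2) and (3) of Corollary 3.4 both occur. Let $t_i=i$ and $|z_0|=1$.

- Take $k=3$, $m=5$, with sign changes at $4$, $9/2$, and $5$. Then $T_1=[4,5]$, $T_2=\emptyset$, and $q=6$.
- Take $k=2$, $m=4$, with sign changes at $3$ and $4$. Then $T_1=[3,4]$, $T_2=\emptyset$, and $q=2$.

EXAMPLE 5.3. In [8, Example 5.1] we have $k=m=2$, the knots are $0,1,2,3$, and the bounds are $0$ and $10$. If $d=2$, then $T_1$ is $[0,1]$ or $[2,3]$, since only the zero spline vanishes on $[1,2]$. By Corollary 3.4, $z_0$ is then one of
$$10\chi_{[0,1]},\qquad10\chi_{[2,3]},\qquad10\chi_{[1,3]},\qquad10\chi_{[0,2]}.$$
Together with Example 5.1, this shows that $q=4$ at the four points $(5,0)$, $(0,5)$, $(5,10)$, $(10,5)$. At every other boundary point of $A(C)$, $q=2$.

## 6. THE EXACT RATE OF THE DESCENT METHOD

Fix $x\in L_\infty(T)$ and $b\in A(C)$, and from now on take $z_0:=P_{K(b)}(x)$. We consider Algorithm 6.4 of [8], with parameters $0<\alpha<1$, $\beta>0$ and any starting point $y_0$. Given $y_n$, put
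$$x_n:=P_C(x+A^*y_n),\qquad r_n:=b-Ax_n.$$
Choose $\lambda>0$ such that
$$-\alpha|r_n|^2\le\big\langle r_n,\,AP_C(x+A^*(y_n+\lambda r_n))-b\big\rangle\le0,$$
and set $y_{n+1}:=y_n+\lambda_nr_n$, where $\lambda_n:=\min\{\lambda,\beta\}$. If $r_n=0$, we may take $\lambda_n=\beta$.

The associated dual function is
$$\Delta(y):=\max_{z\in C}\Big\{\langle A^*y,z-z_0\rangle-\tfrac12\|z-x\|^2+\tfrac12\|z_0-x\|^2\Big\}.\tag{6.0.1}$$
The maximum is attained at $P_C(x+A^*y)$. So $\Delta$ is convex, its gradient is Lipschitz with constant $\|A\|^2$, and $\nabla\Delta(y_n)=-r_n$. Since $\Delta\ge0$, a suitable $\lambda$ always exists. By strong concavity in $z$,
$$\tfrac12\|x_n-z_0\|^2\le\Delta(y_n).\tag{6.0.2}$$

The next lemma combines the usual quasi-Fejér estimate (cf. [6]) with Lemma 4.2.

LEMMA 6.1. *Let $q=q(b)$ and $\delta_n:=n^{-1/(2q-1)}$. Then, for $n\ge1$,*
$$\Delta(y_n)\le c\delta_n,\qquad|y_n|\le c\delta_n^{1-q},\qquad\min_{n\le i\le2n}|r_i|\le c\delta_n^q.$$

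*Proof.* The step rule gives $\lambda_*\le\lambda_n\le\beta$, where $\lambda_*:=\min\{\beta,(1-\alpha)/\|A\|^2\}$. It also shows that $\Delta$ is nonincreasing along $[y_n,y_{n+1}]$. Hence
$$\Delta(y_{n+1})\le\Delta(y_n+\lambda_*r_n)\le\Delta(y_n)-\tfrac12\lambda_*|r_n|^2.\tag{6.1.1}$$
For any $y$, convexity gives
$$|y_{i+1}-y|^2\le|y_i-y|^2+2\lambda_i(\Delta(y)-\Delta(y_i))+\beta^2|r_i|^2.$$
Summing and using (6.1.1), we obtain
$$|y_n-y|^2+2\lambda_*n\Delta(y_n)\le|y_0-y|^2+2\beta n\Delta(y)+2\beta^2\Delta(y_0)/\lambda_*.\tag{6.1.2}$$

For $z\in C$ and $w\in K(b)$,
$$\tfrac12\|z_0-x\|^2-\tfrac12\|z-x\|^2\le\tfrac12\|w-x\|^2-\tfrac12\|z-x\|^2\le(1+\|x\|_\infty)\|z-w\|_1.$$
By Lemma 4.2, the left side is therefore at most $c_1|Az-b|^{1/q}$ for a constant $c_1$. Put $R:=c_1\delta_n^{1-q}$. The minimax theorem gives
$$\min_{|y|\le R}\Delta(y)\le\sup_{\varepsilon\ge0}\big(c_1\varepsilon^{1/q}-R\varepsilon\big)\le c_1\delta_n.$$
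Insert a minimizer in (6.1.2). Since $n\delta_n=\delta_n^{2-2q}\ge1$, the first two assertions follow. The third follows by summing (6.1.1) from $n$ to $2n$, because $\delta_n/n=\delta_n^{2q}$. ∎

Suppose that $x$ is continuous. By Theorem 1.1, $z_0$ is continuous on $T_d$, and it is a step function elsewhere. We say that $z_0$ *jumps* at an interior point of $T$ if its one-sided limits there differ. We say that it jumps at an endpoint of $T$ if its limit there differs from the value of $P_C(x)$.

DEFINITION 6.2. Let $b$ be a boundary point of $A(C)$. A continuous function $x$ is **active at $b$** if $P_{K(b)}(x)$ jumps at some critical point.

*Such an $x$ always exists.* Choose a critical point as in Corollary 3.4. If it is a switch or an endpoint of $T$, then $x=0$ is active.

Suppose instead that it lies in $T_d$. The members of $C_d$ which are continuous and of modulus less than $1$ on $T_d$ form a dense convex subset of $C_d$. The image of this subset under $A$ contains $\operatorname{ri}A(C_d)$, so one of its members $z$ lies in $K(b)$. Any continuous $x$ that equals $z$ on $T_d$ has $P_{K(b)}(x)=z$, and is active.

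THEOREM 6.3. *Let $b\in A(C)$, $q=q(b)$, and $x\in L_\infty(T)$. Then*
$$\|x_n-P_{K(b)}(x)\|\le c\,n^{-1/(4q-2)}\qquad(n\ge1).$$
*If $b$ is a boundary point of $A(C)$ and $x$ is active at $b$, then there is a $c'>0$ such that*
$$\|x_n-P_{K(b)}(x)\|\ge c'n^{-1/(4q-2)}\qquad\text{for all large }n.$$

*Proof.* The upper bound follows from (6.0.2) and Lemma 6.1. For the lower bound, let $\tau$ be a critical point at which $z_0$ jumps. Write $v_n:=A^*y_n$ and $\delta:=\delta_n$. By (6.0.1),
$$\langle v_n,h\rangle\le\Delta(y_n)+c\|h\|_1\qquad\text{for all }h\in C-z_0.\tag{6.3.1}$$

We first claim that there is an $\eta>0$ with the following property. For each large $n$, the set $U_\delta$ contains an interval $J_n$ of length $\delta$, with endpoint $\tau$, on which $z_0$ is a constant $\sigma_n=\pm1$ and for which
$$\sigma_nx_n(\tau)\le1-2\eta.\tag{6.3.2}$$
If $\tau$ is a switch, choose a side on which $\sigma_nx_n(\tau)\le0$. If $\tau$ is an endpoint of $T$, then $v_n(\tau)=0$, so $x_n(\tau)=P_C(x)(\tau)$, and (6.3.2) follows from the jump.

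In the remaining case, $\tau\in T_d$. Taking $h\in C_d-z_0$ in (6.3.1) and using Lemma 3.1(3), we see that $\Pi_dy_n$ is bounded. Thus the $x_n$ are equicontinuous on $T_d$. They converge to $z_0$ in $L_2$, and hence uniformly on $T_d$. So $x_n(\tau)$ tends to the limit of $z_0$ from within $T_d$, and again the jump gives (6.3.2).

Now take $g$ from Lemma 4.4. The function $h:=g\chi_{\{v_ng>0\}}$ lies in $C-z_0$. By (6.3.1) and Lemma 6.1,
$$\int(v_ng)_+\le c\delta,\qquad\Big|\int v_ng\Big|\le|y_n|\,|Ag|\le c\delta^{1-q}\delta^q=c\delta.$$
Hence $\int|v_ng|\le c\delta$. Since $|g|\ge2^{-d}$ on $U_\delta$, we get $\int_{J_n}|v_n|\le c\delta$.

On $J_n$ the spline $v_n$ is a polynomial of degree less than $k$. By scaling and the equivalence of norms on such polynomials, $|v_n'|\le c/\delta$ there. Since $x$ is continuous, (6.3.2) now shows that $\sigma_nx_n\le1-\eta$ on a subinterval of $J_n$ whose length is a fixed multiple of $\delta$. Therefore $\|x_n-z_0\|^2\ge c\delta_n$. ∎

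COROLLARY 6.4. *If $b$ is a boundary point of $A(C)$ and $x$ is active at $b$, then the exponent in* (4.5.2) *cannot be increased.*

*Proof.* By Lemma 6.1, there is an $i\in[n,2n]$ with $|r_i|\le c\delta_n^q$. The variational inequality defining $x_i$ shows that $x_i=P_{K(b')}(x)$ for $b':=b-r_i$. For large $n$, Theorem 6.3 gives
$$\|x_i-z_0\|^2\ge c\delta_n\ge c|b-b'|^{1/q}.$$
In particular $b'\ne b$, and $b'\to b$ as $n\to\infty$. ∎

EXAMPLE 6.5. For the data of Example 5.1 with $j=m$, the function $x=0$ is active. So the exponents in Theorem 4.1 are best possible for B-splines, even for $x=0$. The error of the descent method is then of exact order $n^{-1/(4k^m-2)}$. For ten hat functions this is $n^{-1/4094}$.

In the example of [8], with its bounds $0$ and $10$, take $x=0$.

- At $b=(5,0)$ the solution is $10\chi_{[0,1]}$, which jumps at the critical point $0$. The exact order is $n^{-1/14}$.
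- In Cases 3 and 4 of that example, $q=2$ and the solution jumps at the critical point $3$. The exact order is $n^{-1/6}$.

*Remark.* The estimates (6.0.2) and (6.1.2) remain valid when the method is run on $C_b$ in place of $C$. By Theorem 1.1, the dual function then vanishes at some $y$, so the error is $O(n^{-1/2})$ for every $b\in A(C)$. Theorem 6.3 thus measures what is lost by omitting the reduction to $C_b$.
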